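# Limits of Branch-and-Bound Robustness Guarantees for Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness guarantees for Gaussian processes (GPs) are commonly computed by relaxing the kernel term of each training point and refining the result by branch-and-bound. We determine how far this approach can be taken. The algorithm of Patanè et al. (2021) bisects a random coordinate and is stated to reach any tolerance in finitely many iterations. We show that this fails in every dimension $d\ge3$. The cause is a half-dimension law: with any continuous, monotone bounding procedure, random bisection is certain to reach only the value that the procedure certifies, without branching, on all slices of dimension $\lceil d/2\rceil-1$. We then bound what any other splitting rule can achieve. On $N$ training points with noisy labels, every certificate built from termwise relaxations needs $\Omega(N^{d/2})$ regions, whatever their shape, and longest-side bisection attains this order. On the same data, random bisection uses $\exp(\Theta(\sqrt N))$ regions when $d=2$, and terminates with probability $\exp(-\Theta(N^{d/2}))$ when $d\ge3$.

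## 1 Introduction

A small change to the input of an accurate classifier can alter its decision. A failed attack does not show that no such change exists, so safety-critical applications call for a proof that the decision is constant on a neighbourhood $T\subseteq\mathbb R^d$ of a test point.

Gaussian processes (Rasmussen and Williams, 2006) lend themselves to such proofs, since their posterior mean is an explicit sum with one term per training point. Patanè et al. (2021) replace each term by a linear function of a squared distance, which gives a bound on any box. When the bound is too weak, they halve the box along a randomly selected coordinate. They prove that the bounds become exact as the diameter tends to zero, and conclude that the algorithm terminates for every tolerance $\epsilon>0$.

In this work we give lower bounds for both parts of the scheme. Random splitting shrinks the box around any fixed point almost surely, but termination requires all unresolved boxes to shrink. A box has on average $2(1-1/d)$ children that keep its first side intact, and for $d\ge3$ such boxes can multiply forever. The bounds reported by the algorithm remain sound, but they need not converge. Splitting the longest side repairs this. The relaxation imposes a second limit, which no splitting rule removes: noisy labels produce weights of total size $\Theta(N)$ that cancel in the posterior mean, while their relaxation errors add up.

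Our contributions are the following.

- We characterise what random bisection can certify, for every continuous, monotone bounding procedure (Theorem 1).
- For a fixed GP in general position with an interior minimiser and $d\ge3$, we show that the algorithm terminates with probability $O(\epsilon^c)$, for some $c>0$. Its anytime bound almost surely stays away from the true minimum (Theorem 2).
- We prove that $\Theta(N^{d/2})$ regions are necessary and sufficient for termwise certification on noisy data. The lower bound allows arbitrary regions and covers regression, the Laplace approximation and Expectation Propagation (Theorem 3).
- We give matching bounds for random bisection on the same data (Theorem 4).

Sections 2 and 3 set out the models and the problems. Section 4 bounds the relaxation error from below, and Section 5 analyses random bisection. Section 6 combines the two. Section 7 gives a counterexample to termination with two training points.

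### 1.1 Related Works

Termwise bounds for GPs were developed by Cardelli et al. (2019), Blaas et al. (2020) and Patanè et al. (2021). In global optimisation, Schweidtmann et al. (2020) use the envelopes of each kernel term, and Tang et al. (2026) use piecewise-linear relaxations in a scalar distance variable. Our lower bound in $N$ applies to all these types of relaxation, provided the number of pieces is bounded.

Exponential lower bounds on branch-and-bound trees are known for specially constructed integer programs (Dey et al., 2021), and Wycoff (2026) proves NP-hardness of acquisition problems for a spherical-linear model. Volume arguments relating the accuracy of a bound to the cost of certification appear in work on the cluster problem (Du and Kearfott, 1994) and on Lipschitz optimisation (Bachoc et al., 2021), and we use one in Theorem 3. In contrast to these works, we study growth in the sample size, in fixed dimension and for typical data. We know of no earlier lower bound of this kind.

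It is classical that convergence proofs need a splitting rule that shrinks diameters (Horst and Tuy, 1996). The result of Balakrishnan et al. (1991), on which Patanè et al. rely, splits a longest side. Random bisection generates the centred trees of random forest theory, whose elongated cells are known to give suboptimal regression rates (Biau, 2012; Bettinger et al., 2025). The number of cuts of one coordinate is a branching random walk. The dichotomy for boundedness of its minimum, and the repeated squaring at criticality behind our Proposition 4, are known (Bramson, 1978; Dekking and Host, 1991). Our contribution is to analyse these trees under pruning.

## 2 Posterior Weights of Gaussian Processes

We consider a zero-mean GP with kernel $\Sigma_{x,x'}=\psi(\|x-x'\|^2)$. Separate length-scales are absorbed by rescaling the axes. We assume that $\psi\in C^2[0,\infty)$, that $\psi>0$ and $\psi''>0$, and that the second derivative of $k(r)=\psi(r^2)$ has finitely many zeros on bounded intervals. This includes the squared-exponential, rational quadratic and Matérn ($\nu>2$) kernels.

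Let $\mathcal H$ be the reproducing kernel Hilbert space and $\Sigma_x=\Sigma_{x,\cdot}$. Convexity of $\psi$ gives

$$\|\Sigma_x-\Sigma_{x'}\|_{\mathcal H}\le\Lambda\|x-x'\|,\qquad \Lambda=\sqrt{2|\psi'(0)|}.\tag{1}$$

For data $(x^{(i)},y_i)\in\mathbb R^d\times\{\pm1\}$, $i=1,\dots,N$, put $\varphi_i(x)=\|x-x^{(i)}\|^2$. The posterior mean and variance have the form

$$\bar\mu(x)=\sum_{i=1}^N t_i\,\psi(\varphi_i(x)),\qquad \bar\Sigma(x)=\psi(0)-\Sigma_{x,\mathbf x}S\,\Sigma_{\mathbf x,x}\in[0,\psi(0)],$$

where the weights $t_i$ and the matrix $S$ depend on the inference method. Write $\bar\mu_i=\bar\mu(x^{(i)})$.

**Regression.** With noise variance $\sigma_{\rm noise}^2>0$, the weights are the scaled residuals $t_i=(y_i-\bar\mu_i)/\sigma_{\rm noise}^2$.

**Classification.** We allow the Laplace approximation with logistic or probit likelihood $\sigma$, and any fixed point of Expectation Propagation (EP) with probit likelihood. The predictive probability is $\pi(x)=\Pi(\bar\mu(x),\bar\Sigma(x))$, where

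$$\Pi(\mu,\Sigma)=\int\sigma(\xi)\,\mathcal N(\xi\mid\mu,\Sigma)\,d\xi .$$

The function $\Pi$ is smooth, with $\partial_\mu\Pi>0$ and $\Pi(0,\Sigma)=1/2$.

The following lemma, proved in Appendix B, lets us treat these methods together.

**Lemma 1.** *For each method above there are $\beta,K>0$, independent of the data, such that*

$$t_i\bar\mu_i+\beta t_i^2\le K\ \text{ for all } i,\qquad y_it_i\ge\beta\ \text{ whenever } y_i\bar\mu_i\le\tfrac12 .$$

Since $\|\bar\mu\|_{\mathcal H}^2=\sum_i t_i\bar\mu_i$, summing the first inequality gives

$$\|\bar\mu\|_{\mathcal H}^2+\beta\sum_i t_i^2\le KN.\tag{2}$$

## 3 Problem Formulation

Fix a box $T$ with non-empty interior, and let $D$ bound the distances between $T$ and the training inputs. Positive constants $c,C$ may change from line to line.

### 3.1 Termwise Bounds

**Definition 1 (Termwise Bound).** Fix an integer $m\ge1$. A *termwise bound* on a set $R\subseteq T$ is a number

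$$\mu^L(R)\le\inf_{x\in R}\sum_i g_i(\varphi_i(x)),$$

where $g_i\le t_i\psi$ on an interval containing $\varphi_i(R)$. This interval must split into at most $m$ subintervals, on each of which $g_i$ is convex in $\varphi$ or affine in $\sqrt\varphi$. The bound is *convex* if each $g_i$ is convex on its whole interval.

The functions $g_i$ may depend on $R$ and on all the data in any way. With errors $e_i(x)=t_i\psi(\varphi_i(x))-g_i(\varphi_i(x))\ge0$, we have

$$\mu^L(R)\le\bar\mu(x)-\sum_i e_i(x)\qquad\text{for all }x\in R.\tag{3}$$

The *tangent–chord bound* of Patanè et al. is a convex termwise bound. On a box $R$, it takes $g_i$ to be the tangent at the midpoint of $\varphi_i(R)$ if $t_i\ge0$, and the chord otherwise. It then minimises the resulting separable quadratic exactly. The interval $\varphi_i(R)$ has length at most $2D\operatorname{diam}R$, so $e_i\le C|t_i|(\operatorname{diam}R)^2$. By (2) and Cauchy–Schwarz, $\sum_i|t_i|\le CN$. This bound therefore satisfies

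$$\mu^L(R)\ge\min_R\bar\mu-CN(\operatorname{diam}R)^2.\tag{4}$$

For classification, $\pi^L(R)$ is obtained by minimising $\Pi$ over the computed ranges of the mean and variance. However the variance is bounded,

$$\pi^L(R)\le\Pi(\mu^L(R),\bar\Sigma(x))\qquad\text{for all }x\in R.\tag{5}$$

### 3.2 Search Trees

Let $f$ be $\bar\mu$ or $\pi$, let $L$ be the corresponding lower bound, and put $f_{\min}=\min_Tf$.

By *the algorithm* we mean Algorithm 1 of Patanè et al. (2021). It keeps a stack of boxes, initially $\{T\}$. An iteration removes a box $R$, computes $L(R)$, and evaluates $f$ in $R$. If the two values differ by more than $\epsilon$, it bisects $R$ and stores both halves with key $L(R)$. The smallest stored key is the global lower bound. The algorithm stops when the best value of $f$ found is at most $\epsilon$ above every stored key.

Their Section 6 prescribes a randomly selected coordinate for each bisection. We take these choices to be independent and uniform, and call the rule *random bisection*. Our statements concern this description; we make no claim about the accompanying software. Drawing a coordinate in advance for every dyadic sub-box of $T$ defines an infinite binary tree of boxes, the *full tree*.

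**Definition 2 (Search Tree).** For a threshold $\theta$, a box $R$ is *open* if $L(R)<\theta$. The search tree $\mathcal T_\theta$ is obtained from $T$ by repeatedly bisecting all open boxes. Its number of nodes is $|\mathcal T_\theta|$.

When $\mathcal T_\theta$ is finite, its leaves certify that $f\ge\theta$ on $T$. Ties aside, robustness of the decision $+1$ is the case $f=\bar\mu$, $\theta=0$.

**Lemma 2.** *If $\theta\le f_{\min}-\epsilon$, the algorithm performs at least $|\mathcal T_\theta|$ iterations. If $\mathcal T_\theta$ is infinite, its global lower bound stays below $\theta$ forever.*

*Proof.* An open box has $f(x)-L(R)>\epsilon$ at every point $x$. When processed, it is therefore split, and its children receive keys below $\theta$. After the first iteration, and until all of $\mathcal T_\theta$ has been processed, the stack holds such a child. The global lower bound is then below $\theta$, and the stopping test fails. ∎

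We address two problems.

**Problem 1 (Termination).** Determine when random bisection gives a finite search tree.

**Problem 2 (Certificate Size).** Determine the least number of regions with $\mu^L(R)\ge\theta$ that cover $T$, over all regions and all termwise bounds.

We study growth in $N$ under the following model.

**Definition 3 (Noisy Data).** The data are *noisy* if they are drawn independently from a fixed distribution with the following properties. The input has compact support and a bounded density. On $T$, this density is bounded away from zero, and $P(y=1\mid x)\in[\rho,1-\rho]$ for some $\rho>0$.

In statements about noisy data, the dimension, $T$, $m$ and the hyper-parameters are fixed. *With high probability* means with probability at least $1-e^{-cN}$ over the data, for all large $N$.

### 3.3 Outline of the Approach

The error of a termwise bound is governed by the longest extent of a region, however thin the region is in other directions. We prove this in Section 4 by evaluating (3) at a few points. For noisy data it implies that each certified region covers volume $O(N^{-d/2})$ of a large subset of $T$, which answers Problem 2. It also implies that long thin boxes stay open. Section 5 counts how many of these random bisection produces, which leads to the answer to Problem 1.

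## 4 Bounding the Relaxation Error

We start with a single term. Let $\mathcal Z$ be the finite set of zeros of $k''$ in $[0,D]$. The following lemma is proved in Appendix A.

**Lemma 3.** *Let $t_i<0$.*

1. *Suppose $z_1,z_2,z_3\in R$ have $\varphi_i$-values $a_1<a_2<a_3$, and $g_i$ is convex on $[a_1,a_3]$. Then $e_i(z_2)\ge c|t_i|(a_2-a_1)(a_3-a_2)$.*
2. *Suppose $z_1,\dots,z_{2m+1}\in R$ have $\varphi_i$-values pairwise at least $\Delta>0$ apart, and the interval spanned by the distances $\|z_l-x^{(i)}\|$ is at least $\eta>0$ away from $\mathcal Z$. Then $\sum_le_i(z_l)\ge c_\eta|t_i|\Delta^2$.*

*The constants depend only on $\psi$, $D$ and, in part 2, $\eta$.*

### 4.1 Error near a Minimiser

Call a trained GP *regular for $f$* if $f$ attains $f_{\min}$ at an interior point $\hat x$ of $T$, and two training inputs with negative weights differ in every coordinate. Constants in this subsection may depend on the trained GP.

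**Proposition 1.** *Let the GP be regular for $f$, and let $L$ come from convex termwise bounds. There is $a\in(0,1)$ such that*

$$L(R)<f_{\min}-aw^2$$

*whenever $R$ contains an axis-parallel segment of length $w>0$ that passes within distance $aw$ of $\hat x$.*

*Proof.* It suffices to treat each direction $j$ separately. Choose $i$ with $t_i<0$ and $x^{(i)}_j\ne\hat x_j$. Choose $r>0$ so that $|\partial_j\varphi_i|\ge r$ within distance $2r$ of $\hat x$.

Since $f$ is $C^2$ and $\hat x$ is interior, $f(x)\le f_{\min}+C\|x-\hat x\|^2$ on $T$. Moreover,

$$L(R)\le f(x)-c\min\{e_i(x),1\}\qquad\text{for all } x\in R.$$

For $f=\bar\mu$ this follows from (3). For $f=\pi$ it follows from (3) and (5), because $\partial_\mu\Pi$ is bounded away from zero on compact sets.

Put $b=\min\{1/2,\ r/\operatorname{diam}T\}$ and $v=bw\le r$. Let $s\in(0,1/2]$ and $a\le sb$. The segment contains a point $p$ with $\|p-\hat x\|\le sv$. It also contains $p+vu$ for one of the two unit vectors $u$ in direction $j$.

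Apply Lemma 3(1) to $p$, $p+svu$ and $p+vu$. This gives $e_i(p+svu)\ge csv^2$. The middle point is within $2sv$ of $\hat x$, and $v$ is bounded, so

$$L(R)\le f_{\min}+(4Cs^2-cs)\,b^2w^2 ,$$

with constants independent of $s$ and $w$. Choose $s$ to make the bracket negative, and then choose $a$ small enough. ∎

### 4.2 Error on Noisy Data

The next lemma, proved in Appendix A, describes the fitted weights. It does not assume that the model is well specified.

**Lemma 4.** *For noisy data there are $c_0,C_0>0$ with the following property. For every $\eta\in(0,1)$ there is $B$ such that, with high probability:*

1. *$\sum_{i:\,t_i<0}|t_i|\ge c_0N$;*
2. *the set $G=\{x\in T:\bar\mu(x)\le B\}$ has volume at least $(1-\eta)\operatorname{vol}T$;*
3. *if $A$ is a slab, or a spherical shell centred in $T$, of width at most $4\eta$, then $\sum_{i:\,x^{(i)}\in A}|t_i|\le C_0\sqrt\eta\,N$.*

**Proposition 2.** *For noisy data there are $c_1,\delta_0>0$ such that the following holds with high probability, simultaneously for all $R\subseteq T$ and all termwise bounds. If $z_1,\dots,z_{2m+1}\in R$ have pairwise distances in $[\delta,\delta_0]$, where $\delta>0$, then*

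$$\mu^L(R)\le\max_l\bar\mu(z_l)-c_1N\delta^2 .$$

*Proof.* Apply Lemma 4 with $\eta$ so small that $\big(\binom{2m+1}{2}+|\mathcal Z|\big)C_0\sqrt\eta\le c_0/2$, and set $\delta_0=\eta$. For $l\ne l'$,

$$\varphi_i(z_l)-\varphi_i(z_{l'})=2(z_l-z_{l'})\cdot\Big(\frac{z_l+z_{l'}}2-x^{(i)}\Big).$$

This has absolute value at least $2\eta\delta$ unless $x^{(i)}$ lies in a slab of width $2\eta$.

Similarly, the interval spanned by the distances $\|z_l-x^{(i)}\|$ is at least $\eta$ away from $\mathcal Z$ unless $x^{(i)}$ lies in one of $|\mathcal Z|$ shells of width at most $4\eta$ centred at $z_1$.

The negative weights outside these slabs and shells have total size at least $c_0N/2$. Summing Lemma 3(2) over them gives $\sum_l\sum_ie_i(z_l)\ge cN\delta^2$. Some $z_l$ carries at least a fraction $1/(2m+1)$ of this sum, and we apply (3) at that point. ∎

## 5 Bounds on Random Bisection

Fix a node of the full tree and a set $J$ of coordinates. Consider the node together with the descendants reached without cutting a coordinate in $J$. Suppose each of them is cut in $J$ with probability $p$. They then form a Galton–Watson process with no children with probability $p$, and two children otherwise. Its extinction probability is the least root of $s=p+(1-p)s^2$ in $[0,1]$, namely

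$$P(\text{extinction})=\begin{cases}p/(1-p)&\text{if }p<1/2,\\ 1&\text{if }p\ge1/2.\end{cases}\tag{6}$$

### 5.1 The Half-dimension Law

In this subsection $L$ is any real function on the sub-boxes of $T$, including degenerate ones. We assume that it is continuous in the endpoints and *monotone*, meaning that $R\subseteq R'$ implies $L(R)\ge L(R')$. Later results do not use these assumptions.

A *$J$-slice* is obtained from $T$ by fixing all coordinates outside $J$. Let $\lambda_\ell$ be the minimum of $L$ over all slices with $|J|=\ell$.

We allow a more general rule. With probability $q\in[0,1)$ it bisects a longest side, and otherwise it bisects a uniformly random coordinate.

**Theorem 1.** *Let $\ell$ be the largest integer in $\{1,\dots,d\}$ with $q+(1-q)\ell/d<1/2$, or $0$ if there is none.*

1. *If $\theta<\lambda_\ell$, then $\mathcal T_\theta$ is finite almost surely.*
2. *If $\theta>\lambda_\ell$, then $\mathcal T_\theta$ is infinite with positive probability.*

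*For random bisection, $\ell=\lceil d/2\rceil-1$.*

*Proof.* Let $\theta<\lambda_\ell$. By König's lemma, an infinite search tree has an infinite path of open boxes. These converge to a box $R_\infty$ with $L(R_\infty)\le\theta$. Let $J$ be the set of coordinates cut only finitely often on the path.

If $|J|\le\ell$, then $R_\infty$ lies in an $\ell$-dimensional slice. Monotonicity gives $L(R_\infty)\ge\lambda_\ell$, a contradiction. Hence $|J|>\ell$.

From some node onwards, the path is never cut in $J$ and has all its longest sides in $J$. The process associated with this node and $J$ therefore survives, although $p=q+(1-q)|J|/d\ge1/2$. By (6), this has probability zero for each of the countably many choices of node and $J$.

Now let $\theta>\lambda_\ell$. If $\ell=0$, all boxes containing a certain point are open, and the tree is infinite. Otherwise some $J$-slice with $|J|=\ell$ is open. By continuity, finitely many cuts outside $J$ produce a box $R_0$ in which every $J$-slice is open and whose longest sides lie in $J$.

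The box $R_0$ occurs in the full tree with positive probability. By monotonicity, its ancestors are open, and so are $R_0$ and all its descendants not cut in $J$. By (6), these descendants are infinite in number with positive probability. ∎

A tighter bound thus restores almost sure termination only if it already solves the problem on all slices of about half the dimension. Choosing the longest side occasionally is also insufficient, since $\ell\ge1$ whenever $q<(d-2)/(2d-2)$.

### 5.2 Three or More Dimensions

We return to random bisection. Fix $n\ge1$, divide each side of $T$ into $2^n$ equal parts, and mark some of the $2^{nd}$ resulting cells. A node *meets* a cell if their interiors intersect.

Let $n_j$ be the number of cuts of coordinate $j$ on the path to a node. The node is *live* if it meets a marked cell and $\min_jn_j<n$. Ancestors of live nodes are live.

**Proposition 3.** *If $d\ge3$ and $g$ cells are marked, the number of live nodes is finite with probability at most $(d-1)^{-g/2}$.*

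*Proof.* Call $\sum_j\max\{n-n_j,0\}$ the deficit of a node. We prove the bound for the subtree of any node that has positive deficit and meets $g$ marked cells, by induction on the deficit. The case $g=0$ is trivial. Note that cutting a coordinate with $n_j\ge n$ changes neither the deficit nor the set of cells met.

If the deficit is one, then $g\le2$, and exactly one coordinate $j$ has $n_j<n$. All descendants not cut in $j$ are live. By (6), they are finite in number with probability $1/(d-1)\le(d-1)^{-g/2}$.

If the deficit exceeds one, follow left children until a coordinate with $n_j<n$ is cut. This happens almost surely. The two resulting nodes have smaller, positive deficit, and meet $g_1$ and $g_2$ marked cells with $g_1+g_2=g$. Their subtrees are independent, so the two inductive bounds multiply. ∎

### 5.3 Two Dimensions

For $d=2$, the process in (6) with $J=\{1\}$ is critical. Let $Z_n$ count the nodes created by the $n$th cut of coordinate 1 on their path. Let $Y_n$ count those among them that lie in one prescribed column of the grid, and $Z_n'$ those that meet a marked cell. Applying (6) $n$ times shows that $Z_n$ is finite almost surely.

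**Proposition 4.** *Let $d=2$, $\alpha=2^{-n}$ and $M\ge1$.*

1. *$P(Y_n\le M)\le\alpha(1+\ln M)$, and $\mathbb EY_n=\infty$.*
2. *$P(Z_n\ge M)\le4M^{-\alpha}$.*
3. *If at most a fraction $\eta$ of the cells is unmarked, then $\mathbb E[Z_n'\mid Z_n]\ge(1-\eta)Z_n$.*

*Proof.* For part 1, let $F_n(s)=\mathbb Es^{Y_n}$, with $F_0(s)=s$. Conditioning on the first cut gives $F_n=\frac12F_n^2+\frac12F_{n-1}$, that is, $(1-F_n)^2=1-F_{n-1}$. Hence

$$F_n(s)=1-(1-s)^\alpha .$$

This is the Sibuya distribution, which has infinite mean. Expanding $(1-F_n(s))/(1-s)$ gives

$$P(Y_n>M)=\prod_{1\le j\le M}(1-\alpha/j)\ge1-\alpha(1+\ln M).$$

For part 2, $H_n(s)=\mathbb Es^{Z_n}$ satisfies $H_n=\frac12H_n^2+\frac12H_{n-1}^2$. Thus $(1-H_n)^2\le2(1-H_{n-1})$, and by induction $1-H_n(s)\le2(1-s)^\alpha$. At $s=1-1/M$, the left side is at least $(1-1/e)P(Z_n\ge M)$.

For part 3, identify $T$ with the unit square. Flipping any subset of the first $n$ binary digits of the two coordinates permutes the dyadic boxes. It preserves the law of the full tree and the value of $Z_n$. A uniformly random flip sends each cell to a uniformly random cell. The image of each node counted by $Z_n$ therefore meets a marked cell with probability at least $1-\eta$. ∎

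## 6 Lower Bounds for Branch-and-Bound

### 6.1 Convergence

We first fix the trained GP and let the tolerance decrease.

**Theorem 2.** *Let the GP be regular for $f$. Run the algorithm with random bisection and any convex termwise bounds.*

1. *If $d\ge3$, it terminates with probability at most $C\epsilon^c$. When run with $\epsilon=0$ as an anytime method, the supremum of its global lower bounds is almost surely less than $f_{\min}$.*
2. *If $d=2$, then for every $\eta>0$ there is $c>0$ such that, for all small $\epsilon$, it performs at least $\exp\big(\exp(c\sqrt{\ln(1/\epsilon)})\big)$ iterations with probability at least $1-\eta$.*

*Proof.* By Lemma 2, it suffices to study $\mathcal T_\theta$ with $\theta=f_{\min}-\epsilon$. Take $a$ from Proposition 1. Let $T=R_0\supset R_1\supset\cdots$ be the path in the full tree that follows $\hat x$, with ties resolved to the left. The longest side of $R_n$ has length $w_n\ge(\operatorname{vol}R_n)^{1/d}\ge c2^{-n/d}$.

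For part 1, fix $l$ with $\sqrt d\,2^{-l}\le a$, and divide the path into blocks of $b=l(d-1)+1$ cuts. Consider the block starting at $R_n$, and let $j$ be the direction of a longest side of $R_n$. Say that the block *succeeds* if:

- its first $b-1$ cuts halve each coordinate other than $j$ exactly $l$ times;
- its last cut is not in $j$;
- the sibling of $R_{n+b}$ has infinitely many descendants not cut in $j$.

The sibling's subtree is independent of the cuts along the path and of earlier siblings' subtrees. By (6), given the earlier blocks, success has probability at least $p_0=d^{-b}(d-2)/(d-1)>0$.

On success, each of these descendants contains a segment of length $w_n$ in direction $j$ that passes within $\sqrt d\,2^{-l}w_n\le aw_n$ of $\hat x$. So do all their ancestors. If $aw_n^2\ge\epsilon$, Proposition 1 shows that all these boxes are open, and $\mathcal T_\theta$ is infinite.

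The condition $aw_n^2\ge\epsilon$ holds for at least the first $c\ln(1/\epsilon)-C$ blocks. They all fail with probability at most $C\epsilon^c$. Letting $\epsilon\to0$ shows that, almost surely, $\mathcal T_\theta$ is infinite for some $\theta<f_{\min}$. Lemma 2 gives the anytime statement.

For part 2, take $n=\lfloor\frac14\log_2(1/\epsilon)\rfloor$, and let $w\ge w'$ be the sides of $R_n$. Then $w'\ge c\epsilon^{1/4}$, so $aw'^2\ge\epsilon$ for small $\epsilon$.

The base-two logarithm of the ratio of the first side to the second performs a simple random walk along the path. By the central limit theorem, we can choose $c'>0$ so that, with $l=\lceil c'\sqrt n\rceil$ and $n$ large,

$$P(aw2^{-l}\ge w')\ge1-\eta/2.$$

On this event, apply Proposition 4(1) to the subtree of $R_n$. Use the long side as coordinate 1, and prescribe a column of width $w2^{-l}$ containing $\hat x$. Each node counted by $Y_l$ contains a segment of length $w2^{-l}\ge w'$ that passes within $w'\le aw2^{-l}$ of $\hat x$. By Proposition 1, these nodes and their ancestors are open. Finally,

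$$P\big(Y_l\le\exp(2^{l/2})\big)\le2^{-l}(1+2^{l/2})\le\eta/2$$

for small $\epsilon$. ∎

### 6.2 Time Complexity

We now fix the threshold and let the sample size grow.

**Theorem 3.** *Fix $\theta\in\mathbb R$ and $\gamma>0$. For noisy data, the following hold with high probability.*

1. *Every cover of $T$ by sets that admit a termwise bound $\mu^L(R)\ge\theta$ has at least $cN^{d/2}$ members.*
2. *If $\min_T\bar\mu\ge\theta+\gamma$, longest-side bisection with the tangent–chord bound gives $|\mathcal T_\theta|\le CN^{d/2}$.*

*Proof.* Take $B$ and $G$ from Lemma 4 with $\eta=1/2$. Put $\delta=A/\sqrt N$, where $A$ is a constant with $B-c_1A^2<\theta$. Divide $T$ into a fixed number of pieces of diameter at most $\delta_0$.

Let $R$ belong to the cover. By Proposition 2, no piece contains $2m+1$ points of $R\cap G$ that are pairwise at least $\delta$ apart. Taking a maximal such set in each piece, we cover $R\cap G$ by a bounded number of balls of radius $\delta$. Their total volume is at most $CN^{-d/2}$. Since $\operatorname{vol}G\ge\frac12\operatorname{vol}T$, part 1 follows.

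For part 2, (4) shows that no box of diameter at most $c\sqrt{\gamma/N}$ is open. Under longest-side bisection, nodes of depth $h$ have diameter at most $C2^{-h/d}$. The tree therefore has depth at most $\frac d2\log_2N+C$. ∎

**Theorem 4.** *Fix $\theta\in\mathbb R$, $\gamma>0$ and $\eta\in(0,1)$. For noisy data, the following hold with high probability, where $P$ and $\mathbb E$ refer to random bisection given the data, and $L=\mu^L$.*

1. *For any termwise bounds,*
$$\begin{aligned}&P(|\mathcal T_\theta|<\infty)\le\exp(-cN^{d/2})&&\text{if }d\ge3,\\ &P\big(|\mathcal T_\theta|\ge e^{c\sqrt N}\big)\ge1-\eta\ \text{ and }\ \mathbb E|\mathcal T_\theta|=\infty&&\text{if }d=2.\end{aligned}$$
2. *If $\min_T\bar\mu\ge\theta+\gamma$, then for the tangent–chord bound,*
$$\begin{aligned}&P(|\mathcal T_\theta|<\infty)\ge\exp(-CN^{d/2})&&\text{if }d\ge3,\\ &P\big(|\mathcal T_\theta|\le e^{C\sqrt N}\big)\ge1-\eta&&\text{if }d=2.\end{aligned}$$

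*Proof.* Take $B$ and $G$ from Lemma 4 with $\eta/4$ in place of $\eta$. For a constant $A$ to be chosen, let $n$ be the largest integer with $u:=\sqrt N\,2^{-n}\ge A$. In the grid of Section 5.2, mark the cells that intersect $G$. At most a fraction $\eta/4$ is unmarked.

We claim that every live node $R$ is open. Let $w$ be the shortest side of $T$, and choose $p\in R$ in a marked cell. Some side of $R$ has length at least $2w2^{-n}$. So $R$ contains a segment of length $w2^{-n}$ starting at $p$.

By (1) and (2), $\bar\mu$ is $\Lambda\sqrt{KN}$-Lipschitz. The segment lies within distance $C2^{-n}$ of $G$, so $\bar\mu\le B+Cu$ on it. For large $N$, Proposition 2 applies to $2m+1$ equally spaced points of the segment and gives

$$\mu^L(R)\le B+Cu-cu^2,$$

with constants independent of $A$. This is below $\theta$ when $A$ is large enough, which proves the claim. Hence all live nodes, and their children, belong to $\mathcal T_\theta$.

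For $d\ge3$, at least $2^{nd}/2\ge cN^{d/2}$ cells are marked. Proposition 3 gives part 1.

For $d=2$, each node counted by $Z_n'$ has a live parent, so $|\mathcal T_\theta|\ge Z_n'$. By Proposition 4(3) and Markov's inequality, $Z_n'\ge Z_n/2$ except with probability $\eta/2$. By Proposition 4(1), $Z_n\ge Y_n>\exp(\eta2^n/4)$ except with probability $2^{-n}+\eta/4$. Since $2^n\ge\sqrt N/(2A)$, the probability bound follows. Also $\mathbb EZ_n'\ge(1-\eta/4)\mathbb EZ_n=\infty$.

For part 2 with $d\ge3$, the random choices reproduce the tree of Theorem 3(2) with probability at least $d^{-CN^{d/2}}$.

For part 2 with $d=2$, use (4) to choose $h$ with $2^h\le C\sqrt N$ such that no node with $n_1,n_2\ge h$ is open. The full tree has exactly $Z_h-1$ nodes with $n_1<h$. Hence $|\mathcal T_\theta|\le2(Z_h+\tilde Z_h)$, where $\tilde Z_h$ is the corresponding count for coordinate 2. Proposition 4(2) gives

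$$P(|\mathcal T_\theta|\ge4M)\le8M^{-2^{-h}},$$

and we take $M=(8/\eta)^{2^h}$. ∎

**Cost of Classification.** The lower bounds carry over to predictive probabilities. Suppose the classifier assigns class $+1$ throughout $T$, and fix any $\epsilon<1/2$. Choose a constant $\theta$ with $\Pi(\theta,\Sigma)\le1/2-\epsilon$ for all $\Sigma\in[0,\psi(0)]$. By (5), $\mu^L(R)<\theta$ implies $\pi^L(R)<\min_T\pi-\epsilon$. By Lemma 2, Theorems 3(1) and 4(1) then bound the running time of the algorithm on $\pi$, even if the variance range is known exactly.

Appendix A.4 gives noisy distributions for which the margin hypothesis holds with $\theta=0$, with probability tending to one. The upper and lower bounds then apply together.

**Cost of Relaxing Terms Separately.** Theorem 3 is a limit of termwise relaxation. For the squared-exponential kernel, (2) bounds each fixed-order derivative of $\bar\mu$ by $C\sqrt N$. The standard Taylor bound of degree $p$, applied to the whole sum, thus has error $O(\sqrt N(\operatorname{diam}R)^{p+1})$. With longest-side bisection and a fixed margin, it needs only $O(N^{d/(2p+2)})$ boxes.

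## 7 A Worked Example

Non-termination does not require a large dataset or a small tolerance. We give an example at $\epsilon=0.01$, the default in the experiments of Patanè et al.

**Training.** Let $d=3$ and $\psi(\varphi)=e^{-\varphi}$. Take $x^{(1)}=(0.05,0,0)$ with label $+1$ and $x^{(2)}=(-0.05,0,0)$ with label $-1$. Use the Laplace approximation with probit likelihood $\Phi$.

By symmetry the weights are $(\tau,-\tau)$, where $\tau=h(\tau(1-e^{-0.01}))$ and $h=\Phi'/\Phi$. Since $h(0)=\sqrt{2/\pi}$ and $-1<h'<0$ (Appendix B), we have $0.789<\tau<0.8$.

**Analysis.** Let $T$ be the $\ell_\infty$ ball of radius $1/2$ around $(1,0,0)$. Every point of $T$ is closer to $x^{(1)}$ than to $x^{(2)}$. Hence $\min_T\pi>1/2$, and the classifier is robust on $T$.

A box $R$ not cut in coordinate 1 contains a segment $[\frac12,\frac32]\times\{(x_2,x_3)\}$. Put $s=x_2^2+x_3^2\le\frac12$. At $x_1=\frac12,1,\frac32$, the values of $\varphi_2-s$ are $0.3025$, $1.1025$ and $2.4025$. Evaluating any convex termwise bound at $x_1=1$, and using convexity of $g_2$, gives

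$$\mu^L(R)\le\tau e^{-s}\Big(e^{-0.9025}-\tfrac{13}{21}e^{-0.3025}-\tfrac8{21}e^{-2.4025}\Big)<-0.789\cdot0.606\cdot0.086<-0.041 .$$

By (5), $\pi^L(R)\le\Phi(-0.041/\sqrt2)<0.49$. By (6), there are infinitely many such boxes with probability $1/2$. So with probability at least $1/2$, the algorithm runs forever and never certifies this robust classifier.

## 8 Conclusion

Random bisection is certain to reach only what its bounding procedure certifies on slices of less than half the dimension. For GPs this causes non-termination from dimension three, and superpolynomial cost in dimension two. Longest-side bisection restores termination, and on noisy data its $\Theta(N^{d/2})$ regions are optimal among all termwise certificates. A better dependence on $N$ requires combining kernel terms before relaxing them, or otherwise leaving the class of Definition 1.

Our constants depend on the dimension, and we have treated only scalar outputs. Theorems 3 and 4 assume fixed hyper-parameters and do not cover sparse approximations.

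## Appendix A. Additional Lemmas and Proofs

### A.1 Proof of Lemma 3

Let $b=\min_{[0,D^2]}\psi''>0$. In part 1, $t_i\psi-g_i$ is non-negative and $|t_i|b$-strongly concave on $[a_1,a_3]$. Its value at $a_2$ is therefore at least $\frac12|t_i|b(a_2-a_1)(a_3-a_2)$.

In part 2, three of the $2m+1$ values lie in the same subinterval. If $g_i$ is convex there, use part 1.

Otherwise $g_i(r^2)$ is affine in $r$. The three distances are pairwise at least $\Delta'=\Delta/(2D)$ apart. The second divided difference of $t_ik(r)-g_i(r^2)$ at these distances equals $t_ik''(\xi)/2$, for some $\xi$ between them. Its absolute value is at most $\sum_le_i(z_l)/\Delta'^2$. By compactness, $|k''|$ is bounded away from zero on the points of $[0,D]$ at distance at least $\eta$ from $\mathcal Z$. ∎

### A.2 A Uniform Law of Large Numbers

We use the standard symmetrisation, contraction, bounded-differences, Vapnik–Chervonenkis and Dudley inequalities; see Boucheron et al. (2013).

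**Lemma 5.** *Let $\chi:\mathbb R\to[0,1]$ be $2$-Lipschitz and let $\zeta>0$. For noisy data, with high probability,*

$$\sup_{\|F\|_{\mathcal H}^2\le KN}\Big|\frac1N\sum_i\chi(y_iF(x^{(i)}))-\mathbb E\chi(yF(x))\Big|\le\zeta .$$

*Proof.* Partition the support into finitely many cells of diameter at most $s$. Let $z(x)$ be a fixed representative of the cell of $x$, and put $V_x=\Sigma_x-\Sigma_{z(x)}$. Then $F(x)=F(z(x))+\langle F,V_x\rangle$, and $\|V_x\|_{\mathcal H}\le\Lambda s$ by (1).

Round the values $F(z)$ to multiples of $s$. This changes each value of $\chi$ by at most $2s$. Since $|F(z)|\le\sqrt{K\psi(0)N}$, the rounded step function $a(x)$ belongs to a fixed family of size polynomial in $N$.

Fix such an $a$. Consider the supremum over $F$ of the upper, or of the lower, empirical deviation of $\chi(y(a(x)+\langle F,V_x\rangle))$. By symmetrisation and contraction, with independent signs $\varsigma_i$, its expectation is at most

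$$\frac4N\sqrt{KN}\;\mathbb E\Big\|\sum_i\varsigma_iV_{x^{(i)}}\Big\|_{\mathcal H}\le4\sqrt K\Lambda s .$$

By bounded differences, it exceeds this by $s$ with probability at most $e^{-2Ns^2}$. Take a union bound over $a$ and the two signs, and choose $s=\zeta/(5+4\sqrt K\Lambda)$. ∎

### A.3 Proof of Lemma 4

For part 1, let $\chi$ equal $1$ on $(-\infty,0]$ and $0$ on $[\frac12,\infty)$, and be linear in between. Every $F$ has $\mathbb E\chi(yF(x))\ge\rho P(x\in T)$. By (2) and Lemma 5, at least $cN$ indices have $y_i\bar\mu_i<\frac12$. Lemma 1 then gives $\sum_i|t_i|\ge cN$.

Let $W_+$ and $W_-$ be the total sizes of the positive and negative weights. At any $x\in T$,

$$W_+\min_{[0,D^2]}\psi-W_-\psi(0)\le\bar\mu(x)\le\sqrt{K\psi(0)N}.$$

Together with $W_++W_-\ge cN$, this gives $W_-\ge c_0N$ for large $N$.

For part 2, let $B>1$. The terms $t_i\bar\mu_i$ have non-negative sum, and each is at most $K$. By Lemma 1, an index with $y_i\bar\mu_i\le1-B$ has $t_i\bar\mu_i\le-\beta(B-1)$. So there are at most $KN/(\beta(B-1))$ such indices.

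Apply Lemma 5 with $\chi$ equal to $1$ on $(-\infty,-B]$ and $0$ on $[1-B,\infty)$, and linear in between. This gives

$$\rho\,P(x\in T,\ \bar\mu(x)>B)\le\frac K{\beta(B-1)}+\zeta ,$$

where $x$ is a fresh input. The density is bounded below on $T$, so it suffices to take $B$ large and $\zeta$ small.

For part 3, each slab or shell has probability at most $C\eta$, because the density and the support are bounded. These sets form a class of finite VC dimension. With high probability, each of them therefore contains at most $(C+1)\eta N$ training inputs. Cauchy–Schwarz and (2) finish the proof. ∎

### A.4 Noisy Data with a Robustness Margin

**Lemma 6.** *For regression on noisy data with $F_0=\mathbb E[y\mid x]\in\mathcal H$, we have $\sup_T|\bar\mu-F_0|\to0$ in probability.*

*Proof.* The argument is standard. We have $\bar\mu(x)=\sum_iw_i(x)y_i$, where $w(x)$ minimises

$$\Big\|\Sigma_x-\sum_iw_i\Sigma_{x^{(i)}}\Big\|_{\mathcal H}^2+\sigma_{\rm noise}^2\|w\|^2,$$

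and the minimum equals $\bar\Sigma(x)$. Partition $T$ into small cells, and compare with equal weights on the inputs in the cell of $x$. This shows that $\sup_T\bar\Sigma\to0$ in probability.

Given the inputs, the bias is at most $\|F_0\|_{\mathcal H}\sqrt{\bar\Sigma(x)}$. The centred part is a sub-Gaussian process with scale $\|w(x)\|\le\sqrt{\bar\Sigma(x)}/\sigma_{\rm noise}$. The same minimisation for $\Sigma_x-\Sigma_{x'}$, compared with $w=0$, gives $\|w(x)-w(x')\|\le\Lambda\|x-x'\|/\sigma_{\rm noise}$. Dudley's inequality now shows that the supremum of the centred part tends to zero in probability. ∎

For example, $F_0=\Sigma_{x_0}/(2\psi(0))$ takes values in $(0,\frac12]$. It gives noisy labels, and a fixed positive margin on $T$ with probability tending to one.

## Appendix B. Weight Conditions

We prove Lemma 1 for each inference method. Write $u=y_i\bar\mu_i$.

### B.1 Regression

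Here $y_it_i=(1-u)/\sigma_{\rm noise}^2$, which is at least $1/(2\sigma_{\rm noise}^2)$ when $u\le\frac12$. Also,

$$t_i\bar\mu_i=y_it_i-\sigma_{\rm noise}^2t_i^2\le\frac1{2\sigma_{\rm noise}^2}-\frac{\sigma_{\rm noise}^2}2t_i^2 .$$

### B.2 Logistic Likelihood

The mode equation of the Laplace approximation is $y_it_i=\sigma(-u)$. This is at least $\sigma(-\frac12)$ when $u\le\frac12$. Also, $t_i\bar\mu_i+t_i^2=u\sigma(-u)+\sigma(-u)^2\le2$.

### B.3 Probit Likelihood

Let $h=\Phi'/\Phi$. A standard normal variable conditioned to be at most $z$ has variance $1-h(z)(z+h(z))$ and mean $-h(z)<z$. Hence

$$0<-h'(z)=h(z)(z+h(z))<1 .$$

At an EP fixed point, let $\mu_{-i}$ and $v$ be the cavity mean and variance. The site precisions are non-negative, so $v\le\psi(0)$. Put $s=\sqrt{1+v}$ and $z=y_i\mu_{-i}/s$.

In terms of the natural site parameters, $t_i=\tilde\nu_i-\tilde\tau_i\bar\mu_i=(\bar\mu_i-\mu_{-i})/v$. Matching the first moment (Rasmussen and Williams, 2006, Section 3.6) gives $\bar\mu_i=\mu_{-i}+y_ivh(z)/s$. Therefore

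$$y_it_i=\frac{h(z)}s,\qquad u=sz+\frac{v\,h(z)}s .$$

The Laplace approximation satisfies these two equations with $v=0$. In both cases, $t_i\bar\mu_i+t_i^2=h(z)(z+h(z))<1$. If $u\le\frac12$, then $z\le\frac12$, and so $y_it_i\ge h(\frac12)/\sqrt{1+\psi(0)}$. ∎
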